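# Finite-Memory Control of POMDPs: A Direct Proof of the Decision Witness Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that keeps only $B$ bits of its history in a partially observable Markov decision process (POMDP) generally loses value. The main theorem of Kutay, Eryilmaz, and Shroff bounds this loss from below in terms of the uncertainty that the memory leaves about the label of a decision witness. Their proof expands the loss in an infinite series, replaces the controller's action by an optimized one, turns that action into a decoder, and invokes Fano's inequality. Is this chain of reductions needed? We prove the theorem at full strength from one comparison of two policies and one application of Jensen's inequality. The key observation is that a decision witness supplies a Kraft-type inequality for the controller's own regret. We also give a short proof of the same authors' upper bound for regularized RECAP controllers, with no error recursion and with smaller constants.

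## 1 Introduction

The belief is a sufficient statistic for controlling a POMDP [2], but a finite-state controller cannot usually store it. Such a controller must treat some distinct beliefs alike, and it pays a price whenever those beliefs call for different actions. Kutay, Eryilmaz, and Shroff [1] quantify this price through a *decision witness*, which marks $N$ regions of the belief space that require $N$ different actions.

This paper asks how little is needed to prove their converse. Whatever action the controller takes, it is right for at most one of the $N$ labels. If that label receives weight $1$ and every other label receives weight $1/N$, the weights sum to at most $2$. By Jensen's inequality, this fact already bounds the entropy of the label in terms of the expected regret.

**Related Work.** The closest work is [1], whose Appendix B contains the only earlier proof of the theorem that we know. It rests on the performance-difference identity (see [3]) and on Fano's inequality [4]. The model, the notion of a witness, the RECAP controller, and the statement of Theorem 1 all come from [1]. We use none of its results.

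Both of our tools are classical. The policy comparison is Bellman's principle of optimality [5]. Bounding entropy through a sum of exponentiated distortions is the mechanism of the Shannon lower bound [6, 7], and for Hamming distortion it is a known way to prove Fano's inequality. Merhav [8] develops the connection between that bound and Kraft's inequality.

In learning and control, Majumdar [9] uses exponentiated losses to bound Bayes risk. Pacelli and Theodorou [10] use them to bound the cost of sensor-based control, building on [11]. Decision loss also serves as a distortion measure in [12, 13]. Our contribution is to apply the exponential bound directly to the regret on the witness event, which makes the reductions of [1] unnecessary.

**Contributions.**

1. **A direct proof of the converse.** We prove [1, Theorem 1] with the same hypotheses and constants, including randomized and time-varying controllers (Theorem 1). The complete argument is Appendix A. Changing one constant in it gives a sharper bound that can hold with equality (Proposition 1).

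2. **A recursion-free proof of the RECAP bound.** As a secondary and independent result, we strengthen the regularized bound of [1, Theorem 2] without tracking the filtering error over time (Theorem 2).

*Notation.* Logarithms are in base $2$. We write $[N]=\{1,\ldots,N\}$, $(x)_+=\max\{x,0\}$, $\Delta(\mathcal S)$ for the distributions on $\mathcal S$, and $\mathbf 1_s$ for the point mass at $s$. Total variation is $\|\cdot\|_{\rm TV}=\frac12\|\cdot\|_1$. An event in the conditioning of an entropy $H$ or a mutual information $I$ means that the quantity is computed under the law conditioned on that event.

## 2 POMDPs and Controllers with Bounded Memory

Fix a POMDP with finite state, action, and observation sets $\mathcal S,\mathcal A,\mathcal Y$. It has transition kernel $P(\cdot\mid s,a)$, observation kernel $O(\cdot\mid s)$, reward $r(s,a)\in[0,R_{\max}]$, initial law $\xi$, and discount $\gamma\in(0,1)$.

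A policy $\pi$ chooses $A_t$ from the history $\mathsf H_t=(Y_0,A_0,\ldots,A_{t-1},Y_t)$ and a private random seed $U$. Set
$$
V^\pi\triangleq\mathbb E^\pi\sum_{t\ge0}\gamma^t r(S_t,A_t),\qquad V^*\triangleq\sup_\pi V^\pi .
$$
The belief $b_t$ is the law of $S_t$ given $\mathsf H_t$. Bayes' rule computes it from $\mathsf H_t$ in the same way under every policy, so it is also the law of $S_t$ given $(\mathsf H_t,U)$.

Let $V^*(b)$ be the supremum of the expected discounted reward from a decision time at which the state has law $b$. Let $Q^*(b,a)\le V^*(b)$ be the same supremum over policies whose first action is $a$. These are the optimal value functions of the belief MDP, and $V^*=\mathbb E\,V^*(b_0)$.

**Definition 1 (Finite-state controllers [1]).** A controller $\kappa\in\Pi_B$ has a memory $Z_t$ in a set of size at most $2^B$. Using fresh randomness for each draw, it generates
$$
Z_0\sim\nu_0(\cdot\mid Y_0),\qquad A_t\sim\pi_t(\cdot\mid Z_t,Y_t),\qquad Z_{t+1}\sim\varphi_t(\cdot\mid Z_t,Y_t,A_t).
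$$
It is a policy in the above sense, with all its randomness collected in $U$. The cost of the memory budget is $D(B)\triangleq\inf_{\kappa\in\Pi_B}(V^*-V^\kappa)$.

## 3 The Witness Lower Bound via Exponentiated Regret

We first recall the definition of a witness, and then state the main theorem and explain its proof.

**Definition 2 (Decision witness [1]).** Let $t\ge0$ and $N\ge2$. Take a measurable map $\psi:\Delta(\mathcal S)\to\{0\}\cup[N]$, a set $\mathcal Y_0\subseteq\mathcal Y$, a map $a^*:[N]\times\mathcal Y_0\to\mathcal A$, and $\eta>0$. Put
$$
\Theta_t\triangleq\psi(b_t),\qquad E_t\triangleq\{\Theta_t\in[N],\ Y_t\in\mathcal Y_0\}.
$$
These data form a *decision witness* at time $t$ if two conditions hold.

(i) *Margin.* On $E_t$, for each value of $(b_t,Y_t)$ that some controller reaches with positive probability,
$$
V^*(b_t)-Q^*(b_t,a)\ge\eta\,\mathbb 1\{a\ne a^*(\Theta_t,Y_t)\}\qquad\text{for all }a\in\mathcal A.
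$$

(ii) *Injectivity.* For each $y\in\mathcal Y_0$, the actions $a^*(1,y),\ldots,a^*(N,y)$ are distinct.

**Theorem 1 (Decision witness lower bound [1, Theorem 1]).** *Given a decision witness with $N$ labels at time $t$, every $\kappa\in\Pi_B$ satisfies*
$$
\gamma^t\eta\,\mathbb P^\kappa(E_t)
\inf_{\substack{P_{\tilde Z_t\mid\mathsf H_t}:\\ |\mathrm{supp}(\tilde Z_t)|\le2^B}}
\left(\frac{H^\kappa(\Theta_t\mid Y_t,E_t)-I^\kappa(\Theta_t;\tilde Z_t\mid Y_t,E_t)-1}{\log N}\right)_+
\le V^*-V^\kappa, \tag{1}
$$
*where the left side is read as zero if $\mathbb P^\kappa(E_t)=0$. Hence $D(B)$ is at least the infimum of the left side over $\kappa\in\Pi_B$.*

*Proof.* See Appendix A. ∎

**Interpretation of the proof.** The argument concerns a single random variable, the regret $L=V^*(b_t)-Q^*(b_t,A_t)$ of the action actually taken.

- *Policy comparison.* Abandoning $\kappa$ at time $t$ in favor of optimal play gains at least $\gamma^t\mathbb E L$. This replaces the performance-difference series of [1], which is quoted there without proof, and the stagewise conditional Bellman gaps built on it.

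- *Exponentiated regret.* On $E_t$, the quantity $N^{-L/\eta}$ can exceed $1/N$ for only one label, once the action and observation are given. Jensen's inequality turns this into a lower bound on $\mathbb E[L\mid E_t]$. This replaces the optimized action selector, the reduction to decoding, and the appeal to Fano's inequality.

- *Origin of the constants.* The denominator $\log N$ comes from the base of the exponential. The subtracted $1$ is the logarithm of the total weight $2$.

**A bound that can hold with equality.** Nothing forces the base of the exponential to be $N$. To test other bases, consider the following *recall problem*. A label is drawn from a law $p$ on $[N]$ and is observed at time $0$. At time $1$ the observation is blank, and the controller earns $1$ for naming the label. No other reward is ever paid.

**Proposition 1 (Arbitrary base).** *In the setting of Theorem 1, if $\mathbb P^\kappa(E_t)>0$, then for every $\lambda>1$,*
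$$
\gamma^t\eta\,\mathbb P^\kappa(E_t)\,
\frac{H^\kappa(\Theta_t\mid Z_t,Y_t,E_t)-\log\bigl(1+\frac{N-1}{\lambda}\bigr)}{\log\lambda}
\le V^*-V^\kappa. \tag{2}
$$
*For every $N$ and $\lambda$, equality holds for an optimal $0$-bit controller in some recall problem.*

*Proof.* See Appendix B. ∎

In particular, (2) can be positive when $N=2$, whereas the left side of (1) is then always zero.

The recall problem also shows that some entropy estimate is unavoidable. For $B=0$ and the constant guess $j$, Theorem 1 says that $H(p)\le1+(1-p_j)\log N$, which is the weak form of Fano's inequality. The single Jensen step in Appendix A supplies this estimate.

## 4 The RECAP Upper Bound without an Error Recursion

We now turn to the second theorem of [1]. Nothing in this section is needed for Theorem 1. Write $p(y\mid b)=\sum_sO(y\mid s)b(s)$, and discard the observations that no state can emit.

**Definition 3 (RECAP controller [1]).** Fix $\delta\in(0,1]$, a full-support law $\nu$, a codebook $\bar c_1,\ldots,\bar c_K\in\Delta(\mathcal S)$ with $K\le2^B$, and a map $\mathrm{enc}:\Delta(\mathcal S)\to[K]$. The encoder in [1] is a nearest-neighbor rule, but any map is allowed here. The regularized correction is
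$$
C_{y,\delta}(b)(s)\propto O(y\mid s)\bigl((1-\delta)b(s)+\delta\nu(s)\bigr),
$$
and $C_{y,0}$ denotes exact Bayes correction. Let $\widehat a_H$ be greedy for the optimal $H$-step action-value function $\widehat Q_H$. The controller $\kappa$ starts from $Z_0=\mathrm{enc}(\xi)$ and uses
$$
\widehat b_t=C_{Y_t,\delta}(\bar c_{Z_t}),\qquad A_t=\widehat a_H(\widehat b_t),\qquad
Z_{t+1}=\mathrm{enc}\Bigl(\sum_s\widehat b_t(s)P(\cdot\mid s,A_t)\Bigr).
$$

Set $M\triangleq R_{\max}/(1-\gamma)$, $\varepsilon_H\triangleq\gamma^HM$, $e_0\triangleq\|\xi-\bar c_{Z_0}\|_{\rm TV}$, and
$$
\beta\triangleq\sup_{y,b:\,p(y\mid b)>0}\|C_{y,0}(b)-C_{y,\delta}(b)\|_{\rm TV},\qquad
\Lambda\triangleq\max_y\frac{2(1-\delta)}{\delta\,p(y\mid\nu)}.
$$

**Theorem 2 (RECAP performance bound).** *If $\gamma\Lambda<1$, then*
$$
D(B)\le V^*-V^\kappa\le\frac{\varepsilon_H}{1-\gamma}+M\bigl[(3+2\gamma)\beta+2\Lambda e_0\bigr]. \tag{3}
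$$
*In particular, for every $\bar\eta\ge0$,*
$$
V^*-V^\kappa\le\frac{2\varepsilon_H}{1-\gamma}+4M\left[\frac{\beta}{1-\gamma}+\Lambda\left(\frac{e_0}{1-\gamma\Lambda}+\frac{\gamma(\beta+\bar\eta)}{(1-\gamma)(1-\gamma\Lambda)}\right)\right]. \tag{4}
$$

*Proof.* See Appendix C. ∎

Taking $\bar\eta$ to be the worst recompression error of the codebook makes (4) the bound of [1, Theorem 2].

**Interpretation of Theorem 2.** The proof separates two cases.

- *Observations reveal the state.* The corrected belief is then exact, and only the planner loses value.

- *Some observation is ambiguous.* The condition $\gamma\Lambda<1$ then forces $\beta>\gamma/(1+2\gamma)$, so the bias term covers all the reward after time $0$. This is why $\bar\eta$ is absent from (3). It also limits the use of these bounds. If $\gamma\ge1/3$, then $(1+2\gamma)(1-\gamma)\le4\gamma$, and the right side of (4) exceeds the trivial bound $M$.

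## 5 Conclusion

We have derived the decision witness lower bound from the definition of the optimal value and the concavity of the logarithm (Theorem 1). The same argument gives a family of bounds that can be attained (Proposition 1). A separate first-step estimate gives the regularized RECAP bound (Theorem 2). We have not revisited the horizon-summed corollary or the $\delta=0$ variant in the appendices of [1]. A natural next question is whether a RECAP bound based on average correction errors can remain informative for discounts close to one.

## Appendix A: Proof of Theorem 1

All probabilities are taken under $\kappa$. Write $\Theta,Z,Y,A,E$ for $\Theta_t,Z_t,Y_t,A_t,E_t$, and let $L\triangleq V^*(b_t)-Q^*(b_t,A)\ge0$.

**Policy comparison.** Let $G$ be the expected discounted reward of $\kappa$ before time $t$. Given $(\mathsf H_t,U)$, the state has law $b_t$, and the remainder of $\kappa$ is a policy with first action $A$. Another policy may copy $\kappa$ before time $t$ and then play arbitrarily close to optimally from $b_t$. These two facts give
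$$
V^\kappa\le G+\gamma^t\,\mathbb E\,Q^*(b_t,A),\qquad V^*\ge G+\gamma^t\,\mathbb E\,V^*(b_t),
$$
and therefore
$$
V^*-V^\kappa\ge\gamma^t\,\mathbb E L. \tag{5}
$$
This settles the case $\mathbb P(E)=0$, so assume $\mathbb P(E)>0$.

**Exponentiated regret.** On $E$, define for $i\in[N]$
$$
\mu(i)\triangleq\mathbb P(\Theta=i\mid Z,Y,E),\qquad
w(i)\triangleq\begin{cases}1,&a^*(i,Y)=A,\\ 1/N,&\text{otherwise.}\end{cases}
$$
The margin gives $N^{-L/\eta}\le w(\Theta)$, and injectivity gives $\sum_iw(i)\le2$. Since $A$ is drawn from $\pi_t(\cdot\mid Z,Y)$ with fresh randomness, $\mu$ is also the law of $\Theta$ given $(Z,Y,A)$ and $E$. Under this conditioning $w$ is fixed, so $w(\Theta)/\mu(\Theta)$ has mean $\sum_{i:\mu(i)>0}w(i)\le2$. By Jensen's inequality,
$$
H(\Theta\mid Z,Y,E)-\frac{\log N}{\eta}\,\mathbb E[L\mid E]
=\mathbb E\left[\log\frac{N^{-L/\eta}}{\mu(\Theta)}\,\middle|\,E\right]
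\le\log\mathbb E\left[\frac{w(\Theta)}{\mu(\Theta)}\,\middle|\,E\right]\le1. \tag{6}
$$

Because $L\ge0$, (5) and (6) yield
$$
V^*-V^\kappa\ge\gamma^t\,\mathbb P(E)\,\mathbb E[L\mid E]
\ge\gamma^t\eta\,\mathbb P(E)\left(\frac{H(\Theta\mid Z,Y,E)-1}{\log N}\right)_+.
$$
Here $H(\Theta\mid Z,Y,E)=H(\Theta\mid Y,E)-I(\Theta;Z\mid Y,E)$. Since $\mathsf H_t$ determines $\Theta$, $Y$, and $E$, the last factor is the term of the infimum in (1) for the admissible kernel $P_{Z\mid\mathsf H_t}$. This proves (1), and the infimum over $\kappa$ gives the bound on $D(B)$. ∎

## Appendix B: Proof of Proposition 1

In Appendix A, replace the weight $1/N$ by $1/\lambda$. Then $\lambda^{-L/\eta}\le w(\Theta)$ and $\sum_iw(i)\le c\triangleq1+(N-1)/\lambda$. Inequality (6) becomes
$$
H(\Theta\mid Z,Y,E)-\frac{\log\lambda}{\eta}\,\mathbb E[L\mid E]\le\log c,
$$
and (5) gives (2).

In the recall problem with label $i$, the state moves from $(0,i)$ to $(1,i)$ and then to an absorbing state. At $t=1$, assign the label $i$ to the belief $\mathbf 1_{(1,i)}$ and the label $0$ to all other beliefs. Let $\mathcal Y_0$ consist of the blank observation, and take $a^*(i,y)=i$ and $\eta=1$. This is a witness with $\mathbb P(E_1)=1$.

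Choose $p=c^{-1}(1,\lambda^{-1},\ldots,\lambda^{-1})$. With $B=0$, it is optimal to guess label $1$, and the loss is $\gamma(1-p_1)$. Moreover,
$$
H(\Theta_1\mid Z_1,Y_1,E_1)=H(p)=\log c+(1-p_1)\log\lambda.
$$
Thus (2) holds with equality. ∎

## Appendix C: Proof of Theorem 2

The rewards omitted by the planner have discounted sum in $[0,\varepsilon_H]$, so $0\le Q^*-\widehat Q_H\le\varepsilon_H$. Hence, for every belief $b$,
$$
V^*(b)\le\widehat Q_H(b,\widehat a_H(b))+\varepsilon_H\le Q^*(b,\widehat a_H(b))+\varepsilon_H. \tag{7}
$$

**Case 1: each observation can be emitted by only one state.** Then $\widehat b_t=b_t=\mathbf 1_{S_t}$, and $\kappa$ plays the stationary rule $s\mapsto\widehat a_H(\mathbf 1_s)$ in a fully observed MDP. Let $g$ be its largest loss over initial states. By (7) and the Bellman equation, $g\le\varepsilon_H+\gamma g$. Thus $V^*-V^\kappa\le\varepsilon_H/(1-\gamma)$.

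**Case 2: some observation $y$ can be emitted by two states.** One of these states, say $s$, has mass at most $1/2$ under $\nu_y\triangleq C_{y,0}(\nu)$. We have $C_{y,0}(\mathbf 1_s)=\mathbf 1_s$ and $C_{y,\delta}(\mathbf 1_s)=(1-\theta)\mathbf 1_s+\theta\nu_y$, where
$$
\theta=\frac{\delta\,p(y\mid\nu)}{(1-\delta)O(y\mid s)+\delta\,p(y\mid\nu)}\ge\frac1{1+\Lambda/2}.
$$
Since $\gamma\Lambda<1$, it follows that
$$
\beta\ge\theta\bigl(1-\nu_y(s)\bigr)\ge\frac1{2+\Lambda}>\frac{\gamma}{1+2\gamma}. \tag{8}
$$

We next bound the belief error at time $0$. Let $u$ and $v$ be the unnormalized vectors that define $C_{Y_0,\delta}(\xi)$ and $\widehat b_0=C_{Y_0,\delta}(\bar c_{Z_0})$. Then $\|u\|_1\ge\delta\,p(Y_0\mid\nu)$ and $\|u-v\|_1\le2(1-\delta)e_0$, so
$$
\left\|\frac u{\|u\|_1}-\frac v{\|v\|_1}\right\|_{\rm TV}
\le\frac{\|u-v\|_1+\bigl|\|u\|_1-\|v\|_1\bigr|}{2\|u\|_1}
\le\frac{\|u-v\|_1}{\|u\|_1}\le\Lambda e_0.
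$$
As $b_0=C_{Y_0,0}(\xi)$, the triangle inequality gives $\|b_0-\widehat b_0\|_{\rm TV}\le\beta+\Lambda e_0$.

The functions $V^*(\cdot)$ and $Q^*(\cdot,a)$ are suprema of linear functions with coefficients in $[0,M]$, so they are $M$-Lipschitz in total variation. Applying (7) at $\widehat b_0$ gives
$$
V^*(b_0)-Q^*(b_0,A_0)\le\varepsilon_H+2M(\beta+\Lambda e_0).
$$
Under any policy, the rewards after time $0$ have discounted sum in $[0,\gamma M]$. Hence $V^\kappa\ge\mathbb E\,Q^*(b_0,A_0)-\gamma M$, and
$$
V^*-V^\kappa\le\varepsilon_H+M(2\beta+2\Lambda e_0+\gamma)\le\varepsilon_H+M\bigl[(3+2\gamma)\beta+2\Lambda e_0\bigr],
$$
where the last step uses (8).

Since $\kappa\in\Pi_B$, (3) holds in both cases. Finally, (4) follows term by term, because $(3+2\gamma)(1-\gamma)\le4$ and $0<1-\gamma\Lambda\le1$. ∎
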